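# Optimum Yield in Single-Plane Routing and Extremal Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an explicit error term, the smallest critical area that a wiring of one routing plane can have. We assume the inverse-cube defect size distribution, a rectilinear routing region, pins that may slide within given boundary segments, and loop-free wires of arbitrary direction, width and spacing. If the chip boundary and the blocks stay connected by nets when any one net is deleted, the minimum is $KE+O(\sqrt{\Lambda E}+\Lambda)$, both for each fixed topology and over all topologies. Here $K$ is an explicit constant, $E$ is an extremal length, and $\Lambda$ depends only on the region and the pin segments. For a bus of $k\to\infty$ wires, with no assumption on the blocks, the minimum is $(K+o(1))k^2R$, where $R$ is the electrical resistance of the routing region.

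**Categories and Subject Descriptors:** B.7.2 [**Integrated Circuits**]: Design Aids—*Placement and Routing*

**General Terms:** Theory

**Keywords:** Critical area, extremal length, quadratic differentials, VLSI routing, yield optimization

## 1. INTRODUCTION

Random particles cause shorts and opens in the wiring of a chip. The expected number of such faults is measured by critical area (Stapper [16], Maly [11]), which Papadopoulou and Lee [14] showed how to compute with Voronoi diagrams. Several methods reduce it by moving wires. Su and Dai [18] spread the wires of a rubber-band routing heuristically. Cho et al. [4] optimize widths and spacings of parallel wires in a given order by cone programming.

Müller [12] brought critical area into global routing. He computed the contribution of a straight wire between two parallel neighbours, used it as an edge cost, and gave an approximation scheme for the resulting fractional problem. Müller, Radke and Vygen [13] admit convex costs. These guarantees compare a solution with the optimum of the cost model. They leave open how small the *true* critical area can be when wires may bend, taper and run in any direction. We know of no earlier lower bound that covers all such layouts and has the correct leading constant.

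In this paper, we answer this question for one plane without design rules. The functions computed in [12] are homogeneous of degree $-1$, so the cost per unit area is quadratic in the wire density. This suggests that the problem is conformally invariant in the limit. We prove that the minimum critical area is a constant times the extremal length of the routing, with an error bound that is uniform over all netlists and topologies. Nets may have any number of terminals. We assume that no single net is needed to keep the chip boundary and the blocks connected; without this, the lower bound has one more explicit term. For wide buses the assumption can be dropped, and a single bus should follow the lines of an electric current.

The quadratic differential that we use is classical [8, 9, 17]; see [7] for related convex programs. Our lower bound refines the length–area method [1]. Reduction to one dimension has also given sharp constants for other nonlocal functionals [2]. Level curves of harmonic functions have been used for path planning [10], without reference to yield.

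The rest of the paper proceeds as follows. Section 2 defines the problem. Section 3 describes a relaxation and derives a layout from its optimum. Sections 4 and 5 prove the lower and the upper bound. Section 6 combines them and treats buses.

## 2. THE CRITICAL AREA PROBLEM

Let $\Omega\subset\mathbb C$ be a bounded connected open set whose boundary consists of finitely many disjoint simple rectilinear polygons, the *outlines* of the chip and the blocks. We are given finitely many disjoint closed straight segments of positive length in $\partial\Omega$, called *ports*. A *net* is a set of at least two ports, and $\mathcal N$ is a nonempty finite family of nets. Nets may share ports and may be repeated. A port is only the range in which a pin may be placed; ports and blocks do not conduct. Let $P$ be the set of corners of $\Omega$ and endpoints of ports.

A *wire* for a net is a closed topological disc $W\subset\bar\Omega$ with piecewise smooth boundary. It meets $\partial\Omega$ in one segment of positive length in the interior of each port of the net, and nowhere else. These segments are its *ends*, and the arcs of $\partial W$ between them are its *sides*. A *layout* consists of disjoint wires, one for each net. We assume that a layout exists. Two layouts have the same *topology* if an isotopy of $\bar\Omega$ fixing $P$ carries one to the other.

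The instance is *2-connected* if the hypergraph formed by the outlines and the nets is connected after deleting any one net. This always holds if there are no blocks.

A closed disc $D$ causes a *short* if it meets two wires. It causes an *open* if, for some wire $W$, no component of $W\setminus D$ meets all ends of $W$. Let $t_{\rm s}(x)$ and $t_{\rm o}(x)$ be the infima of the radii of such discs with centre $x$. As in [12], radii have density proportional to $r^{-3}$ above a cutoff that is too small to matter. We absorb the normalization into weights $\kappa_{\rm s},\kappa_{\rm o}>0$. The critical area of a layout is then

$$C:=\int_\Omega e,\qquad e(x):=\frac{\kappa_{\rm s}}{2t_{\rm s}(x)^2}+\frac{\kappa_{\rm o}}{2t_{\rm o}(x)^2}. \tag{1}$$

Let $\mathrm{OPT}(T)$ be the infimum of $C$ over all layouts with topology $T$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\kappa_{\rm s}$ and $\kappa_{\rm o}$.

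For parallel wires of width $w$ and spacing $d$, the contributions per unit length to opens and shorts are [12]

$$\rho(w,d)=\frac2w-\frac2{d+2w},\qquad \tau(w,d)=\frac2d-\frac2{w+2d}.$$

We set

$$K:=\min_{0<\theta<1}\big(\kappa_{\rm o}\rho(\theta,1-\theta)+\kappa_{\rm s}\tau(\theta,1-\theta)\big) \tag{2}$$

and from now on let $\theta$ be a minimizer. By homogeneity, $\kappa_{\rm o}\rho(w,d)+\kappa_{\rm s}\tau(w,d)\ge K/(w+d)$. Unit weights give $\theta=\frac12$ and $K=\frac{16}3$.

The points of $P$ and the closed *boundary segments* into which they cut $\partial\Omega$ are called *features*. Following Ruppert [15], let $\delta(x)$ be the radius of the smallest disc around $x$ that meets two disjoint features. This function is 1-Lipschitz. We put

$$\Lambda:=\int_\Omega\delta^{-2},\qquad \delta_0(x):=\min\{\delta(x),\operatorname{dist}(x,P)\}.$$

Note that $\Lambda$ does not depend on the nets. For $p\in P$, write $\delta_p:=\delta(p)$ and $U_p:=B(p,\delta_p/4)$. We need three elementary facts.

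**(F1)** The set $\Omega\cap B(p,\delta_p)$ is a sector of angle $\frac\pi2$, $\pi$ or $\frac{3\pi}2$. The discs $B(p,\delta_p/2)$ are disjoint, and hence $|P|=O(\Lambda)$.

**(F2)** In $U_p$ we have $\delta_0(x)=|x-p|$. Outside all $U_p$ we have $\delta_0\ge\delta/5$, by the Lipschitz property.

**(F3)** The closed disc of radius $\delta_0(x)/2$ around $x\in\Omega$ misses $P$ and meets at most one boundary segment, so its intersection with $\bar\Omega$ is convex. Indeed, it cannot meet two disjoint segments. If it met two adjacent ones, their common endpoint would be within $\delta_0(x)/\sqrt2$ of $x$.

## 3. FRACTIONAL ROUTING

### 3.1 Dual Formulation

Fix a topology $T$. A *price* is a nonnegative square-integrable Borel function $\omega$ on $\bar\Omega$. For a side $\sigma$, let $\operatorname{len}_\omega(\sigma)$ be the infimum of $\int\omega\,ds$ over all paths homotopic to $\sigma$, where endpoints may slide in their ports. We define

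$$E=E(T):=\sup_\omega\Big(\sum_\sigma\operatorname{len}_\omega(\sigma)-\int_\Omega\omega^2\Big), \tag{3}$$

summing over all sides of all wires. This is a continuous counterpart of the dual LP of global routing, for a cost that is quadratic in the wire density. It is also the *extremal length* of the system of sides, each taken with weight $\frac12$, and it is invariant under conformal maps.

### 3.2 The Canonical Layout

Away from its zeros, a holomorphic quadratic differential $\phi(z)\,dz^2$ has local coordinates $\int\sqrt\phi\,dz$. They define *flat* length and area as well as *horizontal* and *vertical* directions. We use the following form of the Jenkins–Strebel theorem ([17, §21]; it also follows from [8] by doubling).

**THEOREM 1.** *Let $\gamma_1,\dots,\gamma_q$ be disjoint, noncontractible, pairwise nonhomotopic simple closed curves on a compact bordered Riemann surface $\Sigma$, and let $h_1,\dots,h_q>0$. There is a unique holomorphic quadratic differential on $\Sigma$ with the following properties. It extends holomorphically to the double of $\Sigma$, the boundary is horizontal, and $\Sigma$ decomposes into finitely many horizontal arcs and $q$ open flat cylinders. The $j$-th cylinder has height $h_j$ and horizontal circles homotopic to $\gamma_j$.* □

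Let $\Sigma$ arise by gluing $\bar\Omega$ to a mirror copy along the ports. Let $X$ be the double of $\Sigma$. This is a closed surface made of four copies of $\bar\Omega$.

**LEMMA 2.** *There are a holomorphic quadratic differential $\phi$ on $X$, symmetric under both reflections, and a function $u:\bar\Omega\to[0,\frac12]$, 1-Lipschitz for flat length, such that:*

*(a) The set $\{0<u<\frac12\}$ consists of disjoint flat rectangles $Q_\sigma=[0,\ell_\sigma]\times(0,\frac12)$ with height coordinate $u$, one for each side $\sigma$. Their vertical edges lie on ports, and their horizontal lines are homotopic to $\sigma$. The rest of $\bar\Omega$ is a finite union of horizontal arcs.*

*(b) For $0<a<\frac12$, the components of $\{u\le a\}$ form a layout with topology $T$. In particular, $u=\frac12$ on $P$.*

*(c) The price $g:=|\phi|^{1/2}$ is optimum in (3), and $E=\int_\Omega g^2=\frac12\sum_\sigma\ell_\sigma$.*

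PROOF. Each side doubles to a simple closed curve in $\Sigma$. This curve crosses some port exactly once, so it is neither contractible nor homotopic to its inverse. By the normal form for free products, its class determines the class of the side. Apply Theorem 1 with $h_j=n_j/2$, where $n_j$ is the number of sides in class $j$.

By uniqueness, the reflection of $\Sigma$ is an isometry that preserves each cylinder. It reverses both the orientation and the direction of the circles, so it fixes exactly two vertical segments of the cylinder. Hence each cylinder meets $\bar\Omega$ in a rectangle with vertical edges on ports. Cut this into $n_j$ rectangles of height $\frac12$.

The horizontal midlines of these rectangles are disjoint arcs in the same classes as the sides. Homotopic systems of disjoint arcs are isotopic [5], so some layout with topology $T$ has the midlines as its sides. Measure $u$ in each rectangle so that the metal lies below the midline. At all remaining points set $u=0$ in the metal and $u=\frac12$ outside. Then $u$ is continuous and 1-Lipschitz. This gives (a), and moving the sides to height $a$ gives (b).

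All cone angles of $X$ are at least $2\pi$, so its universal cover $\tilde X$ is a CAT(0) plane [3]. Closed geodesics are therefore shortest in their classes, and doubling gives $\operatorname{len}_g(\sigma)=\ell_\sigma$. Thus $g$ has value $\int g^2$ in (3). For any price $\omega$, averaging over horizontal lines gives $\operatorname{len}_\omega(\sigma)\le2\int_{Q_\sigma}\omega g$. Its value is at most $\int(2\omega g-\omega^2)\le\int g^2$. □

We call $\{u\le\theta/2\}$ the *canonical layout*. Its local pitch is $1/g$, so $E$ is essentially its wire length measured in pitches. The *spine* $W\cap\{u=0\}$ of a canonical wire $W$ is a deformation retract of $W$ and meets every end. Each component of $\{u<\frac12\}$ contains exactly one wire.

The canonical sides lift to disjoint complete geodesics in $\tilde X$, which we call *lines*. Each line separates $\tilde X$. Vertical segments meet lines at right angles, so the CAT(0) property gives:

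**(F4)** If a vertical segment in $\tilde X$ avoids the zeros and meets a line in $z$, then $z$ is the point of the line nearest to every point of the segment. In particular, the segment meets the line only once.

Consequently, a vertical segment and a piece of one side never form a contractible loop.

### 3.3 Wires Facing Themselves

From almost every point of a canonical side, a vertical *inward segment* of flat length $\theta$ leads through the wire. An *outward segment* of flat length $1-\theta$ leads to the next wire. If the inward segment stays in $\Omega$, it ends on a different side, by (F4).

Let $S=S(T)$ be the flat length of the set of side points whose outward segment stays in $\Omega$ and ends on the wire where it started. Bridging such a gap does not cause a short.

**LEMMA 3.** *If the instance is 2-connected, then $S(T)=0$ for every $T$.*

PROOF. Suppose such a segment joins $W$ to itself. Close it by an arc through the interior of $W$ to a Jordan curve $J\subset\Omega$. The union of $\partial\Omega$ and the other wires is connected and misses $J$. It contains the outer outline, so it lies outside $J$. Hence $J$ is contractible in $\Omega$.

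If the segment starts and ends on the same side, this contradicts (F4). Otherwise some path in $W$ between two ends crosses $J$ exactly once. Then one of these ends lies inside $J$, again a contradiction. □

### 3.4 Variation of the Optimum Price

Our errors will be controlled by

$$V:=\int_\Omega|\nabla g|\qquad\text{and}\qquad L:=\int_{\partial\Omega}g\,ds .$$

Let $E_p$ be the integral of $g^2$ over $\Omega\cap B(p,\delta_p/2)$. By (F1), $\sum_pE_p\le E$ and $\sum_p\sqrt{E_p}=O(\sqrt{\Lambda E})$.

**LEMMA 4.** *We have $V+L=O(\sqrt{\Lambda E})$. Moreover,*

$$g(x)=O\big(\sqrt{E_p}\;\delta_p^{-1/3}|x-p|^{-2/3}\big)\qquad\text{for }x\in\bar\Omega\cap U_p. \tag{4}$$

PROOF. Put $z=2(x-p)/\delta_p$. Two or four copies of the sector at $p$ meet at each point of $X$ over $p$. So $\zeta=z^\alpha$ is a local coordinate for some $\alpha\in[\frac13,2]$. In it, $\phi=\psi(\zeta)\,d\zeta^2$, where $\psi$ is holomorphic on the unit disc and $\int|\psi|\le4E_p$. The mean value inequality gives $|\psi|=O(E_p)$ for $|\zeta|\le2^{-1/3}$. Now $g^2=|\psi|\,\alpha^2|z|^{2\alpha-2}(2/\delta_p)^2$ yields (4).

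By symmetry, $\phi(z)$ is real on each boundary segment and extends across it by reflection. So $g_\epsilon:=(|\phi|^2+\epsilon)^{1/4}$ is smooth and subharmonic away from $P$, with normal derivative zero on $\partial\Omega$. Let $\eta$ be Lipschitz and vanish near $P$. Integrating $\eta^2g_\epsilon\Delta g_\epsilon\ge0$ by parts, applying Cauchy–Schwarz and letting $\epsilon\to0$ gives Caccioppoli's inequality

$$\int_\Omega\eta^2|\nabla g|^2\le4\int_\Omega g^2|\nabla\eta|^2. \tag{5}$$

Take $\eta(x):=\delta(x)(4|x-p|/\delta_p)^{5/6}$ in $U_p$ and $\eta:=\delta$ elsewhere. Inequality (5) holds for $(\eta-\epsilon)_+$, and hence in the limit for $\eta$.

In $U_p$ we have $|\nabla\eta|=O((\delta_p/|x-p|)^{1/6})$, so by (4) this disc contributes $O(E_p)$ to the right side of (5). Elsewhere $|\nabla\eta|\le1$. Thus the right side is $O(E)$. Also $\int\eta^{-2}\le\Lambda+O(|P|)=O(\Lambda)$. Cauchy–Schwarz gives $V=O(\sqrt{\Lambda E})$.

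By (4), the boundary inside $U_p$ contributes $O(\sqrt{E_p})$ to $L$. For $x\in\partial\Omega\setminus P$, let $\nu_x$ be the set of points of $\Omega$ whose unique nearest boundary point is $x$. These sets are disjoint inner normals. If $x$ lies in no $U_p$, all other boundary segments have distance at least $\delta(x)/5$ from $x$. Then $\nu_x$ has length at least $\delta(x)/10$, and averaging over this initial piece gives

$$g(x)\le\int_{\nu_x}\big(|\nabla g|+11g/\delta\big)\,ds .$$

So these points contribute at most $V+11\sqrt{\Lambda E}$ to $L$. □

## 4. THE LOWER BOUND

Fix any layout with topology $T$, with density $e$ as in (1). Put

$$F:=e+Kg^2+\tfrac K2|\nabla g| .$$

We first turn the computation of $\rho$ and $\tau$ in [12] into an inequality along arbitrary paths.

**LEMMA 5.** *Let $w,d>0$, and let $\beta:[-w,d]\to\bar\Omega\setminus P$ be a piecewise smooth path, parametrized by Euclidean length, on which $g>0$. Suppose that $\beta[-w,0]$ runs inside a wire from one side to a different side, and that $\beta(d)$ lies in another wire. Then*

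$$\int_{-w/2}^{d/2}\frac Fg\,ds\ge K .$$

PROOF. Let $I=[-\frac w2,\frac d2]$ and $s\in I$. The disc of radius $s+w$ around $\beta(s)$ covers $\beta[-w,0]$ and so causes an open. The disc of radius $d-s$ contains $\beta(0)$ and $\beta(d)$ and so causes a short. Hence

$$\int_Ie\,ds\ge\int_I\Big(\frac{\kappa_{\rm o}}{2(s+w)^2}+\frac{\kappa_{\rm s}}{2(d-s)^2}\Big)ds=\frac{\kappa_{\rm o}\rho(w,d)+\kappa_{\rm s}\tau(w,d)}2\ge\frac K{4|I|}.$$

Let $g_-$ and $g_+$ be the minimum and maximum of $g$ on $\beta(I)$. Then

$$\int_I\Big(\frac eg+Kg\Big)ds\ge\frac K{4|I|g_+}+K|I|g_-\ge K\sqrt{\frac{g_-}{g_+}}\ge K-\frac K2\log\frac{g_+}{g_-}.$$

Finally, $\log(g_+/g_-)\le\int_I|\nabla g|/g\,ds$. □

**THEOREM 6.** *Every layout with topology $T$ satisfies $C\ge K\,(E-S-L-V/2)$.*

PROOF. Call a point of a canonical side *good* if its inward and outward segments stay in $\Omega$ and the outward segment ends on another wire. Almost every such segment can reach $\partial\Omega$ only on a horizontal edge of a rectangle $Q_\sigma$, and almost every boundary point lies on at most one such edge. So the good points have flat length at least $2E-S-L$.

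An isotopy carries the canonical layout to the given one. Perform it on all four copies of $\bar\Omega$ and lift it to $\tilde X$. By compactness of $X$, the resulting homeomorphism $\Psi$ moves points by at most some flat distance $M$.

Let $\beta$ be a vertical segment of flat length $Y$ in $\tilde X$ that avoids the zeros and the points over $P$. Its projection to $\bar\Omega$ is a path reflected at the boundary. Let $N(\beta)$ count its crossings of good points. We claim that

$$\int_\beta\frac Fg\,ds\ge K\big(N(\beta)-O(M+1)\big). \tag{6}$$

Let $\tilde W_1,\tilde W_2,\dots$ be the lifted canonical wires that $\beta$ traverses. It enters $\tilde W_i$ through a line $\mu_{2i-1}$ and leaves through a line $\mu_{2i}$. By (F4), each of these lines separates the earlier ones from the later ones. Discard $O(M+1)$ wires at either end. Again by (F4), the endpoints of $\beta$ then have distance more than $M$ from all remaining lines. Hence $\beta':=\Psi^{-1}\circ\beta$ crosses all of them, and its first visits to them occur in the given order.

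Between its first visits to $\mu_{2i-1}$ and $\mu_{2i}$, the path $\beta'$ may leave $\tilde W_i$, but it must return through the line by which it left. If $\mu_{2i-1}$ and $\mu_{2i}$ lie over different sides, there is therefore a parameter interval $J_i$ in this period during which $\beta'$ runs inside $\tilde W_i$ between lines over different sides. Otherwise let $J_i$ consist of the time of the first visit to $\mu_{2i-1}$. The $J_i$ are disjoint and ordered, and $\beta(J_i)$ projects into the corresponding wire of the *given* layout.

Suppose that $\beta$ crosses $\mu_{2i}$ over a good point. Then $\beta(J_i)$ joins two different sides, and $\beta(J_{i+1})$ lies in another wire. Lemma 5 applies to the arc from the middle of $J_i$ to the middle of the gap between $J_i$ and $J_{i+1}$, both taken in Euclidean length. For $\mu_{2i-1}$ we use $J_{i-1}$ in the same way. These arcs do not overlap, which proves (6).

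Now choose the starting point of $\beta$ uniformly in $X$ with respect to flat area, and choose one of the two vertical directions at random. The vertical flow is defined almost everywhere and preserves this distribution. Flat length is $g\,ds$, and the flat area element is $g^2$ times the Euclidean one. So the left side of (6) has expectation $\frac YE\int_\Omega F$, while $N(\beta)$ has expectation at least $\frac YE(2E-S-L)$. Letting $Y\to\infty$ gives

$$C+KE+\tfrac K2V=\int_\Omega F\ge K(2E-S-L).\qquad\square$$

## 5. THE UPPER BOUND

A particle is affected by the wire density around its centre as well as at the centre. We capture this by

$$m(x):=\sup_{y\in\bar\Omega\setminus P}\min\Big\{g(y),\frac1{|x-y|}\Big\}\ge g(x).$$

**LEMMA 7.** *The function $\xi:=\big(m^2-\max\{g,4/\delta_0\}^2\big)_+$ satisfies $\int_\Omega\xi=O(V)$.*

PROOF. We have $\int\xi=\int_0^\infty2\lambda\,|G_\lambda|\,d\lambda$, where

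$$G_\lambda:=\{x\in\Omega:\max\{g(x),4/\delta_0(x)\}\le\lambda<m(x)\}.$$

Let $x\in G_\lambda$ and $r=1/\lambda$. By (F3), $\phi$ extends holomorphically to $B(x,2r)$, by reflection if necessary. Let $l$ be the length of $\{g=\lambda\}$ in this disc. It is at most twice the length of the part in $\bar\Omega$.

We claim that $\{g\le\lambda\}\cap B(x,r)$ has area at most $\pi rl$. This is trivial if $l\ge r$. Otherwise some circle around $x$ with radius in $(r,2r)$ misses the level set. As $m(x)>\lambda$, some point of $B(x,r)$ has $g>\lambda$. By the maximum principle, $g>\lambda$ somewhere on the circle, and hence on all of it. The isoperimetric inequality now bounds the area by $l^2/4\pi$, proving the claim.

Take a maximal $r$-separated subset of $G_\lambda$. The discs of radius $r$ around its points cover $G_\lambda$, and those of radius $2r$ have bounded overlap. So $\lambda|G_\lambda|$ is at most a constant times the length of $\{g=\lambda\}$ in $\bar\Omega$. The coarea formula completes the proof. □

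**THEOREM 8.** *The canonical layout satisfies $C\le KE+O(\sqrt{\Lambda E}+\Lambda)$.*

PROOF. Put $a_{\rm s}:=1-\frac\theta2-u$ and $a_{\rm o}:=u+\frac\theta2$. Both lie between $a_0:=\frac12\min\{\theta,1-\theta\}$ and $1$. Let

$$H:=\frac{\kappa_{\rm s}}{2a_{\rm s}^2}+\frac{\kappa_{\rm o}}{2a_{\rm o}^2}.$$

Integrating over the rectangles and using (2), we get

$$\int_\Omega Hg^2=2E\int_0^{1/2}H\,du=KE. \tag{7}$$

Let $b(x):=\operatorname{dist}(x,\partial\Omega)$. Consider a disc $D$ with centre $x\in\Omega$ and radius $r\le\delta_0(x)/2$ that causes a fault.

*Case 1: $r<b(x)$ and $D$ causes a short.* Then $D$ meets a wire whose component of $\{u<\frac12\}$ does not contain $x$. On a straight segment from $x$ to this wire, $u$ rises to $\frac12$ and falls to $\frac\theta2$. The segment has flat length at least $a_{\rm s}(x)$, so it contains a point with $g\ge a_{\rm s}(x)/r$. Since $a_{\rm s}\le1$, we get $1/r\le m(x)/a_{\rm s}(x)$.

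*Case 2: $r<b(x)$ and $D$ causes an open in $W$.* The disc misses the ends, so it separates two ends $A,A'$ in $W$. Hence $W\cap D$ contains a path between side points $z_1,z_2$ on the two arcs of $\partial W\setminus(A\cup A')$. This path has intersection number $\pm1$ with a path $\gamma$ from $A$ to $A'$ in the spine.

Close it by the straight segments $z_2x$ and $xz_1$. The loop lies in $D$, and $\gamma$ ends outside $D$, so their intersection number is $0$. Thus one of the two segments meets the spine and has flat length at least $a_{\rm o}(x)$. As before, $1/r\le m(x)/a_{\rm o}(x)$.

*Case 3: $r\ge b(x)$.* By (F3), $D\cap\bar\Omega$ is convex and meets at most one end of any wire. If $D$ causes an open in $W$, it must meet the spine. It must also meet a side, because otherwise $\partial W\setminus D$ would connect all ends. If $D$ causes a short, it meets two wires. In either case $D\cap\bar\Omega$ contains a straight segment of flat length at least $a_0$, so $m(x)\ge a_0/(2r)$. Hence $1/r=O(\min\{m(x),1/b(x)\})$.

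Larger discs have $1/r<2/\delta_0(x)$. Since $m^2\le g^2+16\delta_0^{-2}+\xi$, we obtain

$$e\le Hg^2+O\Big(\xi+\delta_0^{-2}+\mathbf 1_{\{b\le\delta_0/2\}}\min\{g,1/b\}^2\Big). \tag{8}$$

Every point with $b\le\delta_0/2$ lies on one of the normals $\nu_x$ from the proof of Lemma 4. On $\nu_x$ we have $g\le G_x:=g(x)+\int_{\nu_x}|\nabla g|\,ds$, and $\int_0^\infty\min\{G_x,1/s\}^2\,ds=2G_x$. So the last term in (8) has integral at most $2(L+V)$.

The term $\delta_0^{-2}$ is not integrable at $P$, so we treat small discs around these points separately. Let $\epsilon_p:=c\,\delta_p(1+E_p)^{-3/2}$ for a sufficiently small constant $c>0$. By (4), radial segments in $\bar\Omega\cap B(p,2\epsilon_p)$ have flat length less than $\frac{1-\theta}2$. As $u(p)=\frac12$, this disc meets no wire. Hence $e=O(\epsilon_p^{-2})$ on $B(p,\epsilon_p)$, which contributes $O(1)$ to $C$. By (F2), the integral of $\delta_0^{-2}$ over the rest of $\Omega$ is at most

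$$25\Lambda+2\pi\sum_p\log\frac{\delta_p}{\epsilon_p}=O\Big(\Lambda+\sum_p\big(1+\sqrt{E_p}\big)\Big)=O\big(\Lambda+\sqrt{\Lambda E}\big).$$

Integrate (8) over that set and apply (7) and Lemmas 4 and 7. □

## 6. RESULTS

**THEOREM 9.** *For every instance and every topology $T$, with $E=E(T)$ and $S=S(T)$,*

$$K(E-S)-O\big(\sqrt{\Lambda E}\big)\le\mathrm{OPT}(T)\le KE+O\big(\sqrt{\Lambda E}+\Lambda\big).$$

*If the instance is 2-connected, then*

$$\Big|\sqrt{\mathrm{OPT}(T)}-\sqrt{K\,E(T)}\Big|=O\big(\sqrt\Lambda\big)$$

*for every $T$, and the same estimate holds for $\inf_T\mathrm{OPT}(T)$ and $\inf_TE(T)$.*

PROOF. The first statement follows from Theorems 6 and 8 and Lemma 4. In the 2-connected case $S=0$ by Lemma 3, and we take square roots. The bound does not depend on $T$, so it passes to the infima. □

For 2-connected instances with $E\ge\Lambda$, the relative error is thus $O(\sqrt{\Lambda/E})$. The function $u$ does not depend on the defect weights. The same curves are therefore near-optimum for all weights, and only the metal fraction $\theta$ changes.

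The term $\sqrt{\Lambda E}$ cannot be improved. Take $k$ nets joining the two vertical edges of $[0,R]\times[0,1]$, where $R\ge1$. Then $E=k^2R$ and $\Lambda=\Theta(R)$. Centred straight wires with metal fraction $\theta$ fit at pitch $1/(k-\frac{1-\theta}2)$. Their critical area is at most that of $k$ full periods of the periodic pattern, which is $KE-\frac{1-\theta}2KkR$.

For wide buses, no connectivity assumption is needed.

**THEOREM 10.** *Fix an instance in which all nets have two terminals, and replace each net by $k$ copies. Let $\mathrm{OPT}_k$ and $E_k$ be the infima of $\mathrm{OPT}(T)$ and $E(T)$ over all topologies. Then $E_k/k^2$ has a limit $E_\infty>0$, and*

$$\lim_{k\to\infty}\mathrm{OPT}_k/k^2=KE_\infty .$$

*If the original instance has a single net, then $E_\infty$ is the resistance $R$ between its two ports, with $\Omega$ regarded as a conductor of unit sheet resistance.*

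PROOF. In this proof, constants may depend on the instance. Deleting wires increases neither $C$ nor $E$. Splitting every wire into $i$ parallel ones multiplies $E$ by $i^2$. So $E_k\le\lceil k/j\rceil^2E_j$ for all $j$, and $E_k/k^2$ converges to its infimum. A constant price shows that the limit is positive. Theorem 8 gives $\limsup\mathrm{OPT}_k/k^2\le KE_\infty$.

The number of disjoint, pairwise nonhomotopic simple closed curves on $\Sigma$ is bounded. Hence the wires of any layout fall into $O(1)$ homotopy classes. Delete all classes with fewer than $\sqrt k$ wires. The remaining topology $T'$ has at least $k-O(\sqrt k)$ copies of each net, so $E(T')\ge(1-o(1))E_\infty k^2$.

In the canonical layout of $T'$, a class of $n$ wires of flat length $\ell$ contributes $n\ell$ to $E(T')$. It contributes at most $2\ell$ to $S(T')$, since only its two outermost sides can face their own wire. Thus $S(T')\le2E(T')/\sqrt k$. Theorem 9 gives $C\ge(1-o(1))KE_\infty k^2$, uniformly over all layouts.

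For a single net, let $v$ be the potential of the unit current. It equals $0$ and $R$ on the two ports, and $\int|\nabla v|^2=R$. The price $k|\nabla v|$ shows that $E_k\ge2k\cdot kR-k^2R=k^2R$.

Conversely, the finitely many critical current lines cut $\Omega$ into tubes. The potential and its conjugate map these to rectangles $(0,R)\times(0,f_j)$ with $\sum f_j=1$. Route $k_j:=\lceil kf_j\rceil$ wires along current lines in tube $j$. Averaging over current lines as in Lemma 2(c) gives $E_k\le\sum_jk_j^2R/f_j=k^2R+O(k)$. □

As an example, let a bus of $k$ wires turn through a right angle in a channel with two long arms of equal width. Nested L-shaped wires at uniform pitch cost $Kk^2$ for the corner square to leading order, as for every other square. The resistance of such a corner is only $1-\frac2\pi\ln2\approx0.559$ squares [6]. As $k$ and then the arm length tend to infinity, curved wires therefore reduce the cost of the bend by about 44 percent, and no layout saves more.

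## 7. CONCLUSION

For 2-connected instances and for wide buses, we have determined the minimum critical area in one plane up to the stated error terms. It is the product of a constant obtained from parallel wires and a conformal invariant of the routing.

The lower bounds remain valid under any additional design rules. The upper bounds require that the widths, spacings and directions of the canonical layout are allowed. For general instances we have not removed the term $S(T)$, and we give no algorithm for finding a topology that minimizes $E(T)$. It also remains to treat binding minimum widths, which destroy the scale invariance, and several planes connected by vias.

## 8. REFERENCES

[1] L. V. Ahlfors, "Conformal Invariants", McGraw-Hill, 1973.

[2] C. Antonucci, M. Gobbino, M. Migliorini and N. Picenni, "Optimal constants for a nonlocal approximation of Sobolev norms and total variation", in Analysis & PDE, vol. 13, 2020.

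[3] M. R. Bridson and A. Haefliger, "Metric Spaces of Non-Positive Curvature", Springer, 1999.

[4] M. Cho, H. Xiang, R. Puri and D. Z. Pan, "Track routing and optimization for yield", in IEEE Transactions on Computer-Aided Design, vol. 27, 2008.

[5] B. Farb and D. Margalit, "A Primer on Mapping Class Groups", Princeton University Press, 2012.

[6] P. M. Hall, "Resistance calculations for thin film patterns", in Thin Solid Films, vol. 1, 1968.

[7] M. Headrick and B. Zwiebach, "Convex programs for minimal-area problems", arXiv:1806.00449, 2018.

[8] J. Hubbard and H. Masur, "Quadratic differentials and foliations", in Acta Mathematica, vol. 142, 1979.

[9] J. A. Jenkins, "On the existence of certain general extremal metrics", in Annals of Mathematics, vol. 66, 1957.

[10] C. Lin, Y. Wang, W. Vetterling, D. K. Jha and R. Quirynen, "Path generation based on electrostatic equipotential curves", Report TR2024-049, Mitsubishi Electric Research Laboratories, 2024.

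[11] W. Maly, "Modeling of lithography related yield losses for CAD of VLSI circuits", in IEEE Transactions on Computer-Aided Design, vol. CAD-4, 1985.

[12] D. Müller, "Optimizing yield in global routing", in Proceedings of the International Conference on Computer-Aided Design, 2006.

[13] D. Müller, K. Radke and J. Vygen, "Faster min–max resource sharing in theory and practice", in Mathematical Programming Computation, vol. 3, 2011.

[14] E. Papadopoulou and D. T. Lee, "Critical area computation via Voronoi diagrams", in IEEE Transactions on Computer-Aided Design, vol. 18, 1999.

[15] J. Ruppert, "A Delaunay refinement algorithm for quality 2-dimensional mesh generation", in Journal of Algorithms, vol. 18, 1995.

[16] C. H. Stapper, "Modeling of integrated circuit defect sensitivities", in IBM Journal of Research and Development, vol. 27, 1983.

[17] K. Strebel, "Quadratic Differentials", Springer, 1984.

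[18] J. Z. Su and W. W. Dai, "Post-route optimization for improved yield using a rubber-band wiring model", in Proceedings of the International Conference on Computer-Aided Design, 1997.
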